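\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\Gtwo}{\mathrm{G}_2}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\UU}{U}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
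\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\title{\bf Group Synchronization on Arbitrary Graphs:\\ The Groups with a Benign Landscape and the Exact Burer-Monteiro Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group synchronization asks for unknown group elements given their ratios along the edges of a graph. We determine for which compact Lie groups the least squares formulation needs no relaxation. Call a faithful representation \emph{benign} if its noiseless least squares objective has no spurious local minimizer on any connected graph. We prove that a nontrivial compact Lie group has a benign representation if and only if it is a product of groups $\SU(d)$, $\Sp(d)$ and $\Gtwo$. It has an irreducible one if and only if it is $\Sp(d)$, $\SU(3)$, $\SU(4)$ or $\Gtwo$. In particular, the simply connected groups $\Spin(d)$ with $d\geq7$ fail in every representation. For products of groups $\SU(d)$ and $\Sp(d)$ in a suitable representation, the error of every second-order critical point on the edges is at most a constant times the noise, uniformly over all graphs. We also find the exact rank $p$ at which the noiseless Burer-Monteiro factorization is benign on every connected graph. For $O(d)$ it is known to be $p\geq d+2$. We show that it is $p\geq d$ for $\Sp(d)$, and that for $\UU(d)$ the sufficient condition $p\geq3d/2$ of McRae and Boumal is necessary.
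\end{abstract}

\section{Introduction}

In group synchronization, one observes the ratios of unknown elements $g_1,\dots,g_n$ of a compact group $G$ along the edges of a network:
\[
A_{ij}=\rho(g_i)\rho(g_j)^{-1}+\text{noise},\qquad (i,j)\in\EE .
\]
Here $\rho$ is a faithful unitary representation of $G$. Irreducible $\rho$ gives the familiar models of angular, orthogonal and unitary synchronization, and reducible $\rho$ gives multi-frequency models~\cite{PWBM18}.

The least squares estimator solves a nonconvex program on $G^n$. Local search can fail on it even without noise: for angular synchronization on a long cycle, a configuration that winds once around the circle is a local minimizer. The usual remedy is the Burer-Monteiro approach~\cite{BM03}, which replaces each $d\times d$ unknown by a $d\times p$ matrix with orthonormal rows. Two questions follow.
\begin{itemize}
\item For the least squares program itself:
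\begin{center}\emph{Which groups have a benign landscape on every connected graph?}\end{center}
\item For the Burer-Monteiro approach:
\begin{center}\emph{What is the smallest rank that gives a benign landscape on every connected graph?}\end{center}
\end{itemize}
For noiseless data, we answer the first question for all compact Lie groups, and the second for real, complex and quaternionic matrices.

\subsection{Related works and our contribution}

Our starting point is the work of Ling~\cite{L20}. Building on~\cite{BBV16,MMMO17}, it shows that the Burer-Monteiro landscape of $O(d)$ synchronization on the complete graph is benign if $p\geq2d+1$ and the noise is small. It also points out the link with coupled oscillators on manifolds over arbitrary networks. Later works~\cite{L23,RW24,L26} give sharper guarantees in terms of the condition number of a certificate matrix, and so depend on the graph.

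Guarantees for every connected graph began with Markdahl, Thunberg and Gon\c{c}alves. They treated spheres of dimension at least two~\cite{MTG18}, which includes the group $\SU(2)$, and real Stiefel manifolds with $2p\geq3(d+1)$~\cite{MTG20}. McRae and Boumal~\cite{MB24} reached $p\geq d+2$. This is sharp because a manifold that is not simply connected has spurious minimizers on long cycles~\cite{M21}. For complex Stiefel manifolds, which are simply connected once $p\geq d+1$, they obtained the condition $2p\geq3d$ and described it as possibly suboptimal~\cite[Theorem~4]{MB24}.

There is a parallel theory in geometry. Smith~\cite{S75} computed the second variation of the Dirichlet energy at the identity map of an Einstein manifold. Using the averaging method of Lawson and Simons~\cite{LS73}, Ohnita~\cite{O86} and Howard and Wei~\cite{HW86} found the compact irreducible symmetric spaces that receive no nonconstant stable harmonic map. The groups on their list are $\SU(d)$ and $\Sp(d)$. Kajigaya~\cite{K23} proved related nonexistence results for graphs, with an intrinsic energy in which edges are mapped to curves. We use both the averaging method and Smith's computation. The least squares problem, however, has a different answer from the smooth one. The group $\SU(5)$ is not benign in its standard representation, while $\Gtwo$ is benign although its identity map is stable.

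Our contribution is summarized in Table~\ref{tab}. The positive results come from inequalities that hold for all pairs of points, and from a construction of multi-frequency objectives for $\SU(d)$. The negative results come from a transfer principle, which turns a homogeneous harmonic map that is strictly stable modulo symmetries into a spurious local minimizer on a finite unweighted graph.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Search space & Benign on all connected graphs iff & Source\\
\hline
$G$, some faithful $\rho$ & $G$ is a product of $\SU(d)$, $\Sp(d)$, $\Gtwo$ & this work\\
$G$, some faithful irreducible $\rho$ & $G=\Sp(d),\ \SU(3),\ \SU(4),\ \Gtwo$ & this work\\
Real, $d\times p$ & $p\geq d+2$ & \cite{MB24,M21}\\
Complex, $d\times p$ & $p\geq 3d/2$ & \cite{MB24}; necessity is new\\
Quaternionic, $d\times p$ & $p\geq d$ & this work\\
\hline
\end{tabular}
\caption{Landscapes of noiseless synchronization}\label{tab}
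\end{table}

\subsection{Organization of this paper}
Section~\ref{s:prelim} sets up the model. Section~\ref{s:main} states the results, and Section~\ref{s:proof} proves them.

\subsection{Notation}
The letter $\FF$ stands for $\RR$, $\CC$ or the quaternions $\HH$, and $X^*$ is the conjugate transpose. Matrix spaces are real Euclidean spaces with $\lag X,Y\rag=\re\Tr(XY^*)$ and norm $\|\cdot\|$. For real-linear maps, $\lag\cdot,\cdot\rag$ is the Hilbert-Schmidt inner product. The group $\Sp(d)$ consists of the $X\in\HH^{d\times d}$ with $XX^*=I_d$, and $\Gtwo\subset SO(7)$ is the compact exceptional group of dimension $14$. The \emph{standard} representations of $\SU(d)$, $\Sp(d)$ and $\Gtwo$ are those on $\CC^d$, $\CC^{2d}$ and $\CC^7$. Graphs are finite, simple and unweighted unless weights are mentioned. A second-order critical point (SOCP) is a point with zero Riemannian gradient and positive semidefinite Hessian.

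\section{Preliminaries}\label{s:prelim}

\subsection{The model of group synchronization}
Let $\rho$ be a faithful finite-dimensional unitary representation of a compact Lie group $G$, and let $A_{ij}=\rho(g_ig_j^{-1})+W_{ij}$, where $W_{ij}$ is the noise. The least squares program is
\begin{equation}\label{P}
\min_{r_1,\dots,r_n\in G}\ \frac12\sum_{(i,j)\in\EE}\|\rho(r_ir_j^{-1})-A_{ij}\|^2. \tag{P}
\end{equation}
Put $x_i=\rho(g_i^{-1}r_i)$ and $\widetilde W_{ij}=\rho(g_i)^*W_{ij}\rho(g_j)$. Up to a constant, the objective becomes
\begin{equation}\label{eq:noisy}
E(x)-\sum_{(i,j)\in\EE}\lag x_ix_j^*-I,\widetilde W_{ij}\rag,\qquad\text{where}\quad E(x):=\frac12\sum_{(i,j)\in\EE}\|x_i-x_j\|^2 .
\end{equation}
So without noise we minimize $E$ over $\rho(G)^n$. On a connected graph the global minimizers are the \emph{synchronized} states $x_1=\dots=x_n$.

\subsection{Low-rank optimization: Burer-Monteiro approach}
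For $G=O(d)$, $\UU(d)$ or $\Sp(d)$, the Burer-Monteiro approach maximizes $\sum_{(i,j)\in\EE}\lag A_{ij},S_iS_j^*\rag$ over
\[
S_i\in\St_\FF(d,p):=\{S\in\FF^{d\times p}:SS^*=I_d\},\qquad p\geq d,
\]
with $\FF=\RR$, $\CC$ or $\HH$ respectively. Without noise, the substitution $x_i=g_i^*S_i$ again leads to minimizing $E$. Thus one definition covers both problems.

\begin{definition}
A compact submanifold $M$ of a Euclidean space $V$ is \emph{benign} if, for every connected graph, every local minimizer of $E$ on $M^n$ is synchronized. It is \emph{strictly benign} if the same holds for every SOCP. A faithful representation $\rho$ has one of these properties if $\rho(G)$ has it.
\end{definition}

\section{Main theorems}\label{s:main}

\subsection{Optimization landscape without relaxation}

\begin{theorem}[Groups with a benign representation]\label{thm:all}
For a nontrivial compact Lie group $G$, the following are equivalent.
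\begin{enumerate}
\item[(a)] $G$ has a benign faithful representation.
\item[(b)] $G$ has a strictly benign faithful representation.
\item[(c)] $G$ is a direct product of groups of the form $\SU(d)$, $\Sp(d)$ and $\Gtwo$.
\end{enumerate}
\end{theorem}

The groups $\Spin(d)$ with $d\geq7$, $\mathrm F_4$, $\mathrm E_6$, $\mathrm E_7$ and $\mathrm E_8$ are simply connected, so the winding obstruction does not apply to them. Nevertheless, each choice of frequencies has spurious local minimizers on some graph. With a single frequency, the list of benign groups is shorter.

\begin{theorem}[Groups with a benign irreducible representation]\label{thm:irr}
A nontrivial compact Lie group has a benign faithful irreducible representation if and only if it is $\Sp(d)$ with $d\geq1$, $\SU(3)$, $\SU(4)$ or $\Gtwo$. The standard representations of $\Sp(d)$, $\SU(3)$ and $\Gtwo$ are strictly benign. That of $\SU(4)$ is benign but not strictly benign.
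\end{theorem}

Since $\SU(2)=\Sp(1)$, the usual least squares program over $\SU(d)$ is benign exactly when $d\leq4$. For $d\geq5$, Theorem~\ref{thm:all} says that adding frequencies repairs it, with one objective that works for all graphs. We do not decide which non-standard irreducible representations of the listed groups are benign.

For products of groups $\SU(d)$ and $\Sp(d)$, the proof also handles noise.

\begin{theorem}[Arbitrary noise]\label{thm:noise}
Let $G$ be a product of groups $\SU(d)$ and $\Sp(d)$. There are a faithful representation $\rho$ and a constant $C$ such that, for every graph and all $W_{ij}$, every SOCP of~\eqref{P} satisfies
\[
\sum_{(i,j)\in\EE}\|\rho(r_ir_j^{-1})-\rho(g_ig_j^{-1})\|^2\leq C\sum_{(i,j)\in\EE}\|W_{ij}\|^2 .
\]
For $G=\Sp(d)$ and $G=\SU(3)$, one can take the standard representation.
\end{theorem}

\subsection{Optimization landscape of Burer-Monteiro approach}

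\begin{theorem}[Exact rank thresholds]\label{thm:bm}
Let $p\geq d\geq1$. The manifold $\St_\FF(d,p)$ is strictly benign if
\begin{equation}\label{eq:rank}
p\geq d+2\quad(\FF=\RR),\qquad p\geq 3d/2\quad(\FF=\CC),\qquad p\geq d\quad(\FF=\HH).
\end{equation}
In all other cases it is not benign.
\end{theorem}

The real case and the sufficiency in the complex case are known~\cite{MB24,M21}. The main new assertion is the necessity in the complex case: no fixed number of extra complex columns works for all $d$. The smallest simply connected example is $\St_\CC(3,4)$. It is diffeomorphic to the benign group $\SU(4)$, so topology alone does not decide the matter even for homogeneous spaces. The theorem also shows a way around the obstruction, namely to regard $\UU(d)$ as a subgroup of $\Sp(d)$.

\section{Proofs}\label{s:proof}

\subsection{The roadmap of the proof}
We first state the supporting propositions and deduce the theorems from them.

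\paragraph{(i) Excluding spurious minimizers.}
We move all vertices along one vector field and sum the second variation over several fields, as in~\cite{LS73,MMMO17,MTG20,L20,MB24}. Given smooth vector fields $X_1,\dots,X_m$ on $M$ with flows $\Phi_a^t$, define
\[
(\LL f)(x,y):=\sum_{a=1}^m\frac{d^2}{dt^2}\Big|_{t=0}f(\Phi_a^tx,\Phi_a^ty),\qquad \varphi(x,y):=\|x-y\|^2 .
\]
At an SOCP the second derivative along any curve is nonnegative. Hence
\begin{equation}\label{eq:socp}
\sum_{(i,j)\in\EE}\LL\varphi(x_i,x_j)\geq0\quad\text{at every SOCP of }E .
\end{equation}
So $M$ is strictly benign if $\LL\varphi(x,y)<0$ for all $x\neq y$. We call $M$ \emph{contracting} if $\LL\varphi\leq-\gamma\varphi$ for some fields and some $\gamma>0$.

\begin{proposition}\label{prop:explicit}
Under~\eqref{eq:rank}, $\St_\FF(d,p)$ is strictly benign. In the standard representations, $\Sp(d)$ and $\SU(3)$ are contracting, $\Gtwo$ is strictly benign, and $\SU(4)$ is benign but not strictly benign.
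\end{proposition}

\begin{proposition}\label{prop:multi}
For every $d\geq2$, the group $\SU(d)$ has a contracting faithful representation.
\end{proposition}

\paragraph{(ii) Constructing spurious minimizers.}
The first obstruction is known~\cite{M21}; we include the short argument.

\begin{lemma}\label{lem:top}
A benign manifold is connected and simply connected.
\end{lemma}
\begin{proof}
If $M$ is disconnected, take a single edge and minimize $E$ with its endpoints in two different components. Now suppose $M$ has a noncontractible loop, and take the $n$-cycle. For a small $\epsilon>0$ depending only on $M$, a configuration with $E<2\epsilon$ defines a loop made of short geodesics, whose free homotopy class is locally constant. The noncontractible configurations with $E\leq\epsilon$ form a compact set. It is nonempty for large $n$, since sampling a smooth loop gives $E=O(1/n)$. A minimizer of $E$ on this set is a spurious local minimizer.
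\end{proof}

The second obstruction uses the following data.
\begin{itemize}
\item An orthogonal decomposition $V=\bigoplus_\ell V_\ell$ such that each component $x^{(\ell)}$ has constant norm on $M$. Let $\mathcal S$ be the group of orthogonal maps that preserve $M$ and each $V_\ell$.
\item An orbit $N\subseteq M$, of positive dimension, of a closed connected subgroup $K\subseteq\mathcal S$. Let $\mu$ be its invariant probability measure.
\item A $K$-invariant metric on $N$ whose Laplacian $\Delta\geq0$ satisfies $\Delta x^{(\ell)}=\lambda_\ell x^{(\ell)}$ for some numbers $\lambda_\ell$.
\end{itemize}
Let $\XX$ be the space of fields $X\in L^2(N,\mu;V)$ with $X(x)\in T_xM$. A \emph{symmetry field} is a field $x\mapsto\Omega x$ with $\Omega$ in the Lie algebra of $\mathcal S$. For smooth $X\in\XX$, put
\begin{equation}\label{eq:J}
J(X):=\sum_\ell\big\lag(\Delta-\lambda_\ell)X^{(\ell)},X^{(\ell)}\big\rag_{L^2}.
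\end{equation}
Along any curve in $M$ we have $\lag x^{(\ell)},\dot x^{(\ell)}\rag=0$ and $\lag x^{(\ell)},\ddot x^{(\ell)}\rag=-\|\dot x^{(\ell)}\|^2$. Thus the inclusion $N\to M$ is harmonic, and $J$ is the second variation of its Dirichlet energy.

\begin{proposition}[Transfer to finite graphs]\label{prop:transfer}
If $J\geq0$ and $J$ vanishes only on symmetry fields, then $M$ is not benign.
\end{proposition}

We apply this twice.

\begin{proposition}\label{prop:bad}
Let $G=H\times H'$, where $H'$ is a compact connected Lie group and $H$ is $\Spin(d)$ with $d\geq7$, or the simply connected compact group $\mathrm F_4$, $\mathrm E_6$, $\mathrm E_7$ or $\mathrm E_8$. Then no faithful representation of $G$ is benign.
\end{proposition}

\begin{proposition}\label{prop:complex}
If $d<p<3d/2$, then $\St_\CC(d,p)$ is not benign.
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}]
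Clearly (b) implies (a). Assume (a). By Lemma~\ref{lem:top}, $G$ is connected and simply connected, so it is a product of simply connected simple groups. Proposition~\ref{prop:bad} excludes all factors other than those in (c).

Assume (c). By Propositions~\ref{prop:explicit} and~\ref{prop:multi}, each factor has a strictly benign faithful representation. For their direct sum, $E$ is a sum of energies in separate variables, and an SOCP of the sum is an SOCP of each term. This gives (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:irr}]
The claims about the standard representations are in Proposition~\ref{prop:explicit}. Conversely, let $\rho$ be benign, faithful and irreducible, with character $\chi$. Then $G$ is a product as in Theorem~\ref{thm:all}. The graph with one edge shows that the identity is the only local maximizer of $\re\chi$.

By Schur's lemma, the center of $G$ is cyclic, of some order $q$, and contains an element $z$ with $\rho(z)=e^{2\pi\mi/q}I$. Since $G$ is semisimple, $\Tr d\rho(\xi)=0$ for all $\xi$ in its Lie algebra. Therefore
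\begin{equation}\label{eq:center}
\re\chi(ze^\xi)=\cos(2\pi/q)\Big(\dim\rho-\tfrac12\|d\rho(\xi)\|^2\Big)+O(\|\xi\|^3).
\end{equation}
If $q\geq5$, then $z$ is a strict local maximizer. So $q\leq4$. Two factors of type $\SU$ or $\Sp$ would have nontrivial centers of coprime orders, giving $q\geq6$. Hence there is at most one such factor, and it is $\Sp(d)$, $\SU(3)$ or $\SU(4)$.

It remains to exclude $G=\Gtwo\times G'$ with $G'$ nontrivial. In that case $\chi=\chi_1\chi'$ for nontrivial irreducible characters of the two factors. Characters of $\Gtwo$ are real, so $\re\chi=\chi_1\re\chi'$. Both $\chi_1$ and $\re\chi'$ have mean zero, hence negative minima. A pair of minimizers is a local maximizer of the product, and it is not the identity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:noise}]
A direct sum of contracting representations of the factors is contracting, so we may assume $\LL\varphi\leq-\gamma\varphi$. The function $\Psi(x,y)=xy^*-I$ vanishes on the diagonal, and the flows preserve the diagonal. So $\LL\Psi$ vanishes there too, and $\|\LL\Psi(x,y)\|\leq C_1\|x-y\|$ for a constant $C_1$. Applying the argument for~\eqref{eq:socp} to~\eqref{eq:noisy} gives
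\[
\frac\gamma2\sum_{(i,j)\in\EE}\|x_i-x_j\|^2\leq C_1\sum_{(i,j)\in\EE}\|x_i-x_j\|\,\|W_{ij}\| .
\]
The claim follows from the Cauchy-Schwarz inequality and $\|x_i-x_j\|=\|\rho(r_ir_j^{-1})-\rho(g_ig_j^{-1})\|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bm}]
Sufficiency is in Proposition~\ref{prop:explicit}. Lemma~\ref{lem:top} excludes $O(d)$, $\St_\RR(d,d+1)\cong SO(d+1)$ and $\UU(d)$. The remaining cases are those of Proposition~\ref{prop:complex}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explicit}}

\begin{lemma}\label{lem:D}
Let a group of orthogonal maps of $V$ act transitively on $M$, and suppose the stabilizer of $x\in M$ fixes only the real multiples of $x$. Let $P_x:V\to T_xM$ be linear maps with $P_{kx}=kP_xk^{-1}$ for all $k$ in the group. Take $X_a(x)=P_xe_a$, where $(e_a)$ is an orthonormal basis of $V$. Then $\LL\varphi=-4D$, where
\[
D(x,y):=\lag P_x,P_y\rag-\frac{\|P_x\|^2}{\|x\|^2}\lag x,y\rag .
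\]
\end{lemma}
\begin{proof}
Let $h(x)=\sum_a\frac{d^2}{dt^2}|_{t=0}\Phi_a^tx$. This sum does not depend on the basis, so $h$ is equivariant and $h(x)$ is a multiple of $x$. Differentiating the constant $\|\Phi_a^tx\|^2$ twice gives $\lag h(x),x\rag=-\|P_x\|^2$. Hence $\LL\lag x,y\rag=2\lag P_x,P_y\rag+\lag h(x),y\rag+\lag x,h(y)\rag=2D$.
\end{proof}

In each case below we use the group generated by left and right multiplications, together with entrywise conjugation when the matrices are complex. The hypothesis on the stabilizer then follows from Schur's lemma.

\paragraph{Real and quaternionic Stiefel manifolds.}
Let $\beta=\dim_\RR\FF\in\{1,4\}$. Take $P_S\Gamma=\Gamma-S\Gamma^*S$, the field used in~\cite{MB24} for $\FF=\RR$. On $\FF^{d\times p}$, the real trace of $\Gamma\mapsto A\Gamma B$ is $\beta\re\Tr A\cdot\re\Tr B$, and that of $\Gamma\mapsto S\Gamma^*S$ is $(2-\beta)d$. With $c=\lag S,T\rag$ we obtain
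\[
\lag P_S,P_T\rag=\beta dp-2(2-\beta)d+\beta c^2,\qquad D=\beta(d-c)\Big(p+2-\frac4\beta-c\Big).
\]
Since $d-c=\varphi/2$, condition~\eqref{eq:rank} gives $D>0$ for $S\neq T$. For $\FF=\HH$ we even have $D\geq2\varphi$. Passing from $\HH^d$ to $\CC^{2d}$ only doubles $\varphi$, so the standard representation of $\Sp(d)$ is contracting.

\paragraph{Complex Stiefel manifolds.}
This case is~\cite[Theorem~4]{MB24}. From now on $P_x$ is the orthogonal projection onto $T_xM$. Here $P_S\Gamma=\Gamma-(\Gamma S^*S+S\Gamma^*S)/2$. Antilinear maps have real trace $0$, and $\Gamma\mapsto A\Gamma B$ has real trace $2\re(\Tr A\Tr B)$. Writing $\Tr(ST^*)=c+\mi s$, we get
\[
\lag P_S,P_T\rag=2dp-2d^2+\frac d2\|ST^*\|^2+\frac{c^2-s^2}2\geq 2dp-2d^2+c^2,
\]
because $d\|ST^*\|^2\geq c^2+s^2$. As $\|P_S\|^2=2dp-d^2$, it follows that $D\geq(d-c)(2p-2d-c)$. This is positive for $S\neq T$ if $2p\geq3d$.

\paragraph{The groups $\SU(d)$.}
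Let $u=xy^*$ have eigenvalues $e^{\mi\theta_a}$ with $\sum_a\theta_a=0$, and write $\Tr u=c+\mi s$. The projection $P_x$ is $P_x'\Gamma=(\Gamma-x\Gamma^*x)/2$ minus the projection onto the unit vector $\mi x/\sqrt d$. We have $\lag P_x',P_y'\rag=(d^2+c^2-s^2)/2$ and $\|P_y'(\mi x)\|^2=\sum_a\cos^2\theta_a$. With $\|P_x\|^2=d^2-1$, this gives
\begin{equation}\label{eq:DSU}
D=\frac{(d-c)^2-s^2}{2}-\frac2d\sum_{a=1}^d\cos^2\theta_a+\frac{c^2}{d^2}+\frac cd .
\end{equation}

\paragraph{The group $\SU(3)$.}
For $d=3$ we have
\begin{equation}\label{eq:su3}
\sum_a\cos^2\theta_a=\frac{3+c^2-s^2}2-c,\qquad 3s^2\leq(3-c)^2 .
\end{equation}
The identity follows from $\Tr u^2=(\Tr u)^2-2\overline{\Tr u}$. For the inequality, note that $3+2\re\Tr u=|1+e^{\mi\theta_1}+e^{-\mi\theta_2}|^2\geq0$, and apply this to $e^{\pm2\pi\mi/3}u$. Now~\eqref{eq:DSU} gives
\[
D=\frac{(3-c)(21-5c)}{18}-\frac{s^2}6\geq\frac{(3-c)(18-4c)}{18}\geq\frac{3-c}3=\frac\varphi6 .
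\]

\paragraph{The group $\Gtwo$.}
We may assume $x=I$ and that $y=u$ lies in a maximal torus. The weights of $\CC^7$ are $0,\pm\theta_1,\pm\theta_2,\pm\theta_3$, with $\sum_a\theta_a=0$. Put $\sum_ae^{\mi\theta_a}=c+\mi s$. Then $\Tr u=1+2c$, and~\eqref{eq:su3} holds.

The number $\lag P_I,P_u\rag$ is the squared norm of the map $\xi\mapsto P_I(\xi u)$ on $\mathfrak g_2$. This map commutes with the torus, so it preserves the Cartan subalgebra and each complex root space. It multiplies a root vector $Z$ by $\Tr(Z^*Zu)/\Tr(Z^*Z)$. We add three contributions.
\begin{itemize}
\item The long root $\theta_1-\theta_2$ has the weight strings $(\theta_2,\theta_1)$ and $(-\theta_1,-\theta_2)$. Its multiplier is $(e^{\mi\theta_2}+e^{-\mi\theta_1})/2$, of squared modulus $(1+\cos\theta_3)/2$. The six long roots contribute $3+c$.
\item The short root $\theta_1$ has the strings $(-\theta_1,0,\theta_1)$, $(\theta_2,-\theta_3)$ and $(\theta_3,-\theta_2)$. Its multiplier is $(2e^{-\mi\theta_1}+2+e^{\mi\theta_2}+e^{\mi\theta_3})/6$, of squared modulus $(5+4c+\cos(\theta_2-\theta_3))/18$. The six short roots contribute $(5+4c)/3+(c^2+s^2-3)/18$.
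\item On the Cartan subalgebra, the map is the compression of $\diag(\cos\theta_a)$ to the vectors in $\RR^3$ with zero sum. It contributes $\frac13\sum_a\cos^2\theta_a+c^2/9$.
\end{itemize}
The total is $5+2c+c^2/3-s^2/9$. Subtracting $\frac{14}7(1+2c)$ and using~\eqref{eq:su3},
\[
D=\frac{(3-c)^2}3-\frac{s^2}9\geq\frac8{27}(3-c)^2 .
\]
This is positive for $u\neq I$.

\paragraph{The group $\SU(4)$.}
Write the four angles as $\pm\omega_1\pm\omega_2\pm\omega_3$ with an even number of minus signs. Put $\alpha_j=\cos^2\omega_j$ and $v=\prod_j\cos\omega_j$. Then
\[
c=4v,\qquad s^2=16\prod_j(1-\alpha_j),\qquad\sum_a\cos^2\theta_a=2+2\prod_j(2\alpha_j-1).
\]
Substituting in~\eqref{eq:DSU} and using $v^2=\alpha_1\alpha_2\alpha_3$ gives
\[
D=4-15v+5v^2+2\sum_j\alpha_j-4\prod_j(1-\alpha_j).
\]
Let $t=|v|^{1/3}\in[0,1]$. By the AM-GM inequality, $\sum_j\alpha_j\geq3t^2$ and $\prod_j(1-\alpha_j)\leq(1-t^2)^3$. Hence
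\[
D\geq18t^2-15t^3-12t^4+9t^6=3t^2(1-t)(6+t-3t^2-3t^3)\geq0 .
\]
If $D=0$, then $t\in\{0,1\}$. For $t=1$ the formula for $D$ forces $v=1$, so $u=I$. For $t=0$ it forces all $\alpha_j=0$, so $|s|=4$ and $u=\pm\mi I$.

By~\eqref{eq:socp}, an SOCP on a connected graph therefore has the form $x_j=\mi^{k_j}x_1$ with $k_j\in\mathbb Z_4$, where adjacent labels differ by $0$ or $\pm1$. Let $n_k$ be the number of edges between the labels $k$ and $k+1$. If the point is not synchronized, some $n_k$ is positive. Let $\xi=\mi\diag(1,1,-2,0)$, and replace each $x_j$ by $\exp(\epsilon\tau_{k_j}\xi)x_j$, where $\tau\in\RR^4$. The energy changes by
\[
\epsilon^3\sum_{k\in\mathbb Z_4}n_k(\tau_{k+1}-\tau_k)^3+O(\epsilon^5).
\]
The coefficient of $\tau_{k+1}^2\tau_k$ in this sum is $-3n_k$, so the sum is nonzero for some $\tau$. Thus the point is not a local minimizer, and $\SU(4)$ is benign. Finally, \eqref{eq:center} with $q=4$ shows that $(\mi I,I)$ is an SOCP for a single edge. \qed

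\subsection{Proof of Proposition~\ref{prop:multi}}
We build a character as a sum of two terms. The first is sharply peaked and controls pairs of nearby points. The second is exponentially small and controls all other pairs.

\paragraph{Step One: the vector fields.}
Let $G=\SU(d)$, and let $\LL_0$ be the operator that led to~\eqref{eq:DSU}. Let $\LL_1$ be the operator of the fields $x\mapsto\ell(x)\xi x$. Here $\xi$ runs over an orthonormal basis of $\mathfrak{su}(d)$, and $\ell$ runs over the constant $1$ and an orthonormal basis of the real-linear functionals on $\CC^{d\times d}$. Affine functions separate points, so for $x\neq y$ the values of these fields at $(x,y)$ span $T_xG\oplus T_yG$.

Both operators commute with simultaneous left or right translation of $x$ and $y$, and with exchanging $x$ and $y$. So they act on functions of $u=xy^{-1}$, and commute with conjugation and inversion of $u$. Put
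\[
t(u)=\frac{d+\re\Tr u}{2d}\in[0,1],\qquad\text{so that}\quad 1-t(u)=\frac{\|u-I\|^2}{4d}.
\]
If $f$ is a smooth class function, then $\LL_jf$ is a smooth class function that vanishes at $I$. Its gradient at $I$ is fixed by conjugation, hence zero. Therefore
\begin{equation}\label{eq:quad}
|\LL_jf|\leq C_f(1-t),\qquad j=0,1.
\end{equation}
Near $I$ we have $s=O(\|\theta\|^3)$ and $\sum_a\cos^2\theta_a=d-2(d-c)+O(\|\theta\|^4)$. So~\eqref{eq:DSU} reads $D=(d-c)/d+O((d-c)^2)$. Also $\LL_0t=D/d$. By~\eqref{eq:quad}, there are $\eta,\gamma_1>0$ and $t_1\in(0,1)$ such that $\LL=\LL_0+\eta\LL_1$ satisfies
\begin{equation}\label{eq:near}
\LL t\geq\gamma_1(1-t)\quad\text{on }\{t\geq t_1\}.
\end{equation}
For smooth $h:G\to\RR$ and $\psi:\RR\to\RR$, the chain rule gives
\begin{equation}\label{eq:chain}
\LL\psi(h)=\psi'(h)\LL h+\psi''(h)Q(h),
\end{equation}
where $Q(h)\geq0$ is the sum of the squared first derivatives of $h$ along the flows. By the spanning property, $Q(h)>0$ at every $u\neq I$ that is not a critical point of $h$.

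\paragraph{Step Two: distant pairs.}
Fix $t_1<t_2<t_3<1$ with $t_2$ rational. Take a Morse function $h$ on $G$ whose critical points all lie in the open set $\{t>t_3\}$. It exists because diffeomorphisms of a connected manifold can move any finite set into any nonempty open set. By~\eqref{eq:chain}, $\LL e^{Rh}>0$ on the compact set $\{t\leq t_3\}$ for large $R$.

Averaging $e^{Rh}$ over conjugation and inversion preserves this inequality. The character expansion of the averaged function has real coefficients and converges in $C^2$. Truncating it and rounding the coefficients, we obtain a finite sum $f=\sum_\pi a_\pi\re\chi_\pi$ with rational $a_\pi$ such that
\[
\LL f\geq\gamma_2>0\quad\text{on }\{t\leq t_3\}.
\]

\paragraph{Step Three: the character.}
For a large integer $m$, let $F=t^m+t_2^mf$. By~\eqref{eq:chain}, $\LL t^m\geq mt^{m-1}\LL t$. Together with~\eqref{eq:quad} and~\eqref{eq:near}, this gives
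\[
\LL F\geq\begin{cases}(m\gamma_1t_3^{m-1}-Ct_2^m)(1-t),&t\geq t_3,\\ \gamma_2t_2^m,&t_1\leq t\leq t_3,\\ \gamma_2t_2^m-Cmt_1^{m-1},&t\leq t_1,\end{cases}
\]
with $C$ independent of $m$. So for each large $m$ there is $\gamma_3>0$ with $\LL F\geq\gamma_3(1-t)$ on all of $G$.

The function $4dt=2d+\Tr u+\overline{\Tr u}$ is a character. Hence $t^m$ is a finite combination of irreducible characters with nonnegative rational coefficients. For fixed $\pi$, the coefficient of $\chi_\pi$ is
\[
\int_Gt^m\overline{\chi_\pi}=(\dim\pi+o(1))\int_Gt^m,
\]
because $t^m$ concentrates at $I$. The last integral is at least a constant times $t_3^m$, which is much larger than $t_2^m$. So for large $m$ all coefficients of $F$ are nonnegative rationals, and that of the standard character is positive. A positive integer multiple of $F$ is then the character $\chi$ of a faithful representation. For this representation, $\varphi=2(\chi(I)-\chi(u))\leq C'(1-t)$ and $\LL\varphi=-2\LL\chi$. Hence it is contracting. \qed

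\subsection{Proof of Proposition~\ref{prop:transfer}}

\paragraph{Step One: a positive kernel of finite rank.}
For $t>0$ and $X\in\XX$, let
\[
J_t(X)=\sum_\ell\big\lag(e^{-t\lambda_\ell}-e^{-t\Delta})X^{(\ell)},X^{(\ell)}\big\rag_{L^2}.
\]
Let $\mathcal Y\subset L^2(N;V)$ be the sum of the eigenspaces of $\Delta$ with eigenvalue at most $\max_\ell\lambda_\ell$. Let $\XX_0$ be the sum of the $K$-isotypic components of $\XX$ whose types occur in $\mathcal Y$. By Frobenius reciprocity, $\XX_0$ is a finite-dimensional space of smooth fields. The form $J_t$ is $K$-invariant, so it splits over $\XX=\XX_0\oplus\XX_0^\perp$.

The space $\XX_0^\perp$ is orthogonal to $\mathcal Y$, so $J_t$ is positive definite on it. A symmetry field satisfies $\Delta X^{(\ell)}=\lambda_\ell X^{(\ell)}$, so it lies in $\XX_0$ and in the kernel of $J_t$. On a complement of the symmetry fields in $\XX_0$, the form $J$ is positive definite and $t^{-1}J_t\to J$ as $t\to0$. We can thus fix $t$ such that $J_t\geq0$ and its kernel consists of the symmetry fields.

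The heat kernel of $N$ is positive and its eigenfunction expansion converges uniformly. So some finite partial sum
\[
w(x,y)=\sum_{a=1}^me^{-t\sigma_a}\phi_a(x)\phi_a(y),\qquad\Delta\phi_a=\sigma_a\phi_a,
\]
is positive and includes all eigenvalues up to $\max_\ell\lambda_\ell$. For a probability measure $\nu$ on $N$, define
\[
J^\nu(X)=\sum_\ell e^{-t\lambda_\ell}\int\|X^{(\ell)}\|^2d\nu-\iint w(x,y)\lag X(x),X(y)\rag\,d\nu(x)d\nu(y).
\]
Then $J^\mu\geq J_t$, with equality on symmetry fields. So $J^\mu\geq0$ with the same kernel.

\paragraph{Step Two: a finite weighted graph.}
We can write
\[
J^\nu(X)=\int\lag B_xX(x),X(x)\rag d\nu-\Big\|\int T_xX(x)\,d\nu\Big\|^2,
\]
where $B_x$ is a positive definite operator on the tangent space of $M$ at $x$, and $T_x$ is a linear map from that space to $V^m$. Both are continuous in $x$. An operator and its adjoint have the same nonzero singular values. Hence $J^\nu\geq0$ on square-integrable tangent fields if and only if
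\[
\Sigma_\nu:=\int T_xB_x^{-1}T_x^*\,d\nu\preceq I,
\]
and in that case the nullity of $J^\nu$ is the multiplicity of the eigenvalue $1$ of $\Sigma_\nu$.

By Carath\'eodory's theorem, there is a probability measure $\nu=\sum_i\nu_i\delta_{x_i}$, with finite support and $\nu_i>0$, that gives the same integrals as $\mu$ to the functions $T_xB_x^{-1}T_x^*$, $\phi_a(x)$, $\phi_a(x)x$ and $x\otimes x$. In particular $\nu$ and $\mu$ have the same variance, so $(x_i)$ is not synchronized. Give the pair $(i,j)$ the weight $w_{ij}=\nu_i\nu_jw(x_i,x_j)>0$. The Euclidean gradient of the weighted energy at vertex $i$ is
\[
\sum_jw_{ij}(x_i-x_j)=\nu_i\sum_\ell(1-e^{-t\lambda_\ell})x_i^{(\ell)} .
\]
This vector is normal to $M$, so $(x_i)$ is a critical point. By the identity $\lag x^{(\ell)},\ddot x^{(\ell)}\rag=-\|\dot x^{(\ell)}\|^2$, its Hessian is $J^\nu$. Since $\Sigma_\nu=\Sigma_\mu$, the Hessian is positive semidefinite, and its nullity is the dimension of the space of symmetry fields. Since $\int\|\Omega x\|^2d\nu=\int\|\Omega x\|^2d\mu$, this is also the dimension of the $\mathcal S$-orbit of $(x_i)$.

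Call a critical point \emph{nondegenerate} if its Hessian is positive semidefinite and the kernel is the tangent space of its $\mathcal S$-orbit. We have shown that $(x_i)$ is nondegenerate. Any such point is a local minimizer: it is a strict local minimizer on a slice transverse to the orbit, and the translates of the slice cover a neighborhood.

\paragraph{Step Three: removing the weights.}
By the implicit function theorem on the slice, a nondegenerate critical point persists under small changes of the weights. So we may assume the weights are rational and, after scaling, positive integers.

Let $q\geq\max w_{ij}$. Replace vertex $i$ by a clique of size $q$, join cliques $i$ and $j$ by $w_{ij}$ disjoint perfect matchings, and place all of clique $i$ at $x_i$. The Euclidean gradient at each vertex is unchanged, so this configuration is critical. Its Hessian is the Laplacian form of the new graph, plus a curvature term at each vertex that is constant on cliques and independent of $q$. The Hessian therefore splits over the fields that are constant on each clique and those with mean zero on each clique. On the first space it is $q$ times the old Hessian. On the second it is at least $(q-C)\|X\|^2$, with $C$ independent of $q$. For large $q$ the configuration is nondegenerate. It is thus a spurious local minimizer on a connected simple graph. \qed

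\subsection{Proof of Proposition~\ref{prop:bad}}
Decompose $\rho$ into irreducible representations $\rho_\ell$, and let $V_\ell$ be the corresponding matrix spaces. Take $M=\rho(G)$ and $N=\rho(H)$, and let $K$ consist of the left and right multiplications by $H$. Give $N\cong H$ the metric $g$ defined by minus the Killing form, so that $\Ric=g/4$. The restriction of $\rho_\ell$ to $H$ is a multiple of one irreducible representation. So its entries are eigenfunctions of $\Delta$ with a common eigenvalue, as required.

The metric that $\rho$ induces on $G$ is bi-invariant. It is therefore the product of $\alpha g$, for some $\alpha>0$, with a metric on $H'$. Split a field as $X=(Y,Y')$ accordingly. The second variation formula for harmonic maps~\cite{S75} gives
\[
J(X)=\alpha J_H(Y)+\int\|\nabla Y'\|^2d\mu,\qquad J_H(Y)=\int\big(\|\nabla Y\|^2-\Ric(Y,Y)\big)d\mu .
\]
The term in $Y'$ vanishes only for constant $Y'$, which comes from a translation of $H'$.

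For $J_H$ we follow Smith~\cite{S75}. By Bochner's formula, $J_H$ is the quadratic form of the Hodge Laplacian minus $1/2$. So it splits over divergence-free fields and gradients. On divergence-free fields, Yano's formula gives $J_H(Y)=\frac12\int\|L_Yg\|^2d\mu$, where $L_Y$ is the Lie derivative. This vanishes only for Killing fields, which are the sums of left- and right-invariant fields. On gradients, $J_H(Y)\geq(\lambda_*-\frac12)\int\|Y\|^2d\mu$, where $\lambda_*$ is the smallest positive eigenvalue of $\Delta$ on functions.

The number $\lambda_*$ is the smallest Casimir eigenvalue of a nontrivial irreducible representation, normalized so that the adjoint representation has eigenvalue $1$. The Casimir eigenvalue increases in the dominance order, so the minimum occurs at a minuscule weight or at the highest short root. The standard values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
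\begin{tabular}{c|ccccc}
$H$&$\Spin(d)$&$\mathrm F_4$&$\mathrm E_6$&$\mathrm E_7$&$\mathrm E_8$\\\hline
$\lambda_*$&$\min\big\{\frac{d-1}{2(d-2)},\frac{d(d-1)}{16(d-2)}\big\}$&$\frac23$&$\frac{13}{18}$&$\frac{19}{24}$&$1$
\end{tabular}
\end{center}
The two entries for $\Spin(d)$ belong to the vector and spin representations. Since $d\geq7$, all these numbers exceed $1/2$. Hence $J\geq0$, with equality only on symmetry fields, and Proposition~\ref{prop:transfer} applies. \qed

\subsection{Proof of Proposition~\ref{prop:complex}}
Let $k=p-d$, so that $1\leq k<d/2$ and $d\geq3$. We apply Proposition~\ref{prop:transfer} with $N=M=\St_\CC(d,p)$ and the single summand $V=\CC^{d\times p}$. The group $K$ consists of the left and right multiplications by $\UU(d)$ and $\UU(p)$, and it acts irreducibly on the real space $V$. The main point is the choice of $\Delta$. It gives equal weight to motion of the row space and to the phase rotation $S\mapsto e^{\mi\theta}S$, and almost no weight to the other directions.

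Identify $S$ with the first $d$ rows of $Q\in\UU(p)$. Functions on $M$ are then the functions on $\UU(p)$ that are invariant under left multiplication by the lower block $\UU(k)$. For $\xi\in\mathfrak u(p)$, let $\partial_\xi f(Q)=\frac d{dt}|_{t=0}f(e^{t\xi}Q)$. Let $\mathcal B$ be an orthonormal basis of the block off-diagonal part of $\mathfrak u(p)$, let $\mathcal B'$ be one of the upper block $\mathfrak u(d)$, and let $\zeta=\diag(\mi I_d,0)$. For $0<b<k/d$, define
\[
\Delta=-\sum_{\xi\in\mathcal B}\partial_\xi^2-k\,\partial_\zeta^2-b\sum_{\xi\in\mathcal B'}\partial_\xi^2 .
\]
This is the Laplacian of a $K$-invariant metric on $M$. It satisfies $\Delta S=\lambda S$ with $\lambda=2k+bd$.

\begin{lemma}\label{lem:first}
The number $\lambda$ is the smallest positive eigenvalue of $\Delta$. Its eigenfunctions are the real-linear functions of $S$.
\end{lemma}
\begin{proof}
By the Peter-Weyl theorem, it suffices to consider the $\UU(k)$-invariant vectors in each irreducible representation $\pi$ of $\UU(p)$. Decompose this space under $\UU(d)$. The two sums in $\Delta$ are combinations of Casimir operators, so $\Delta$ is scalar on each irreducible piece. Let $v$ be a unit highest weight vector of such a piece, of weight $\kappa\in\mathbb Z^d$. Write $E_{aj}$ for the action of the matrix units. The eigenvalue is
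\[
h+k\Big(\sum_a\kappa_a\Big)^2+b\,C_d(\kappa),\qquad h=\sum_{a\leq d<j}\big(\|E_{aj}v\|^2+\|E_{ja}v\|^2\big),
\]
where $C_d(\kappa)=\sum_a\kappa_a^2+\sum_{a<a'}(\kappa_a-\kappa_{a'})$ is the Casimir eigenvalue. We use two bounds.

First, $[E_{aj},E_{ja}]v=\kappa_av$, so $\|E_{ja}v\|^2-\|E_{aj}v\|^2=\kappa_a$. Hence $h\geq k\|\kappa\|_1$. Second, a nonzero dominant weight with zero sum has first entry at least $1$ and last entry at most $-1$, which gives $C_d(\kappa)\geq2d$. Now there are three cases.
\begin{itemize}
\item Let $\|\kappa\|_1\geq2$. If $\sum_a\kappa_a\neq0$, the eigenvalue is at least $3k>\lambda$. Otherwise it is at least $2k+2bd>\lambda$.
\item Let $\kappa=0$. Then $h$ is the Casimir eigenvalue of $\pi$, whose highest weight has zero sum. So either $\pi$ is trivial or $h\geq2p>\lambda$.
\item Let $\|\kappa\|_1=1$. Up to complex conjugation, $\kappa=(1,0,\dots,0)$. The eigenvalue is at least $\lambda$, and equality forces $E_{aj}v=0$ for all $a\leq d<j$. Then $v$ is a highest weight vector for $\UU(p)$, and $\pi$ is the defining representation. With its conjugate, it accounts exactly for the entries of $S$ and $\bar S$. \qedhere
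\end{itemize}
\end{proof}

Let $\XX_V$ be the isotypic component of $\XX$ of type $V$. The form $J$ splits over $\XX_V\oplus\XX_V^\perp$.

\paragraph{Step One: fields in $\XX_V^\perp$.}
The mean $\XX\to V$ is equivariant, so these fields have mean zero. By Lemma~\ref{lem:first}, $J(X)\geq0$, with equality only if $X(S)=\Omega S$ for a real-linear map $\Omega$ of $V$. In that case $e^{t\Omega}$ preserves $M$, because $X$ is tangent. The invertible linear maps that preserve $M$ form a compact group, since $M$ is compact and spans $V$. This group preserves some inner product. It contains $K$, which is irreducible, so that inner product is a multiple of the given one. Thus $X$ is a symmetry field.

\paragraph{Step Two: fields in $\XX_V$.}
Let $S_0=(I_d,0)$. Under its stabilizer $\UU(d)\times\UU(k)$,
\[
V\cong\mathfrak{su}(d)^{\oplus2}\oplus\RR^{\oplus2}\oplus\CC^{d\times k},\qquad T_{S_0}M\cong\mathfrak{su}(d)\oplus\RR\oplus\CC^{d\times k}.
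\]
The three irreducible types are inequivalent, and their endomorphism algebras are $\RR$, $\RR$ and $\CC$. By Frobenius reciprocity, the equivariant maps $V\to\XX$ form a real space of dimension six. They are therefore exactly the maps $\Gamma\mapsto X_\Gamma=X^++X^-$, with $(\sigma,\tau,\eta)\in\CC^3$ and
\[
X^+=\sigma\Gamma+(\tau-\sigma)\Gamma S^*S+\eta\Tr(\Gamma S^*)S,\qquad X^-=-\bar\tau S\Gamma^*S-\bar\eta\Tr(S\Gamma^*)S .
\]
The lowest eigenspace of $J$ on $\XX_V$ is $K$-invariant, so it contains the image of such a map. It thus suffices to show $\E J(X_\Gamma)>0$ for $(\sigma,\tau,\eta)\neq0$, where $\Gamma$ has independent circular complex Gaussian entries of variance one.

By equivariance, all expectations can be computed at $S_0$. Cross terms between $X^+$ and $X^-$ have mean zero, since they change sign under $\Gamma\mapsto\mi\Gamma$. Write $\Gamma=(\Gamma_1,\Gamma_2)$ in blocks, and define the positive definite form
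\[
q(\tau,\eta)=d|\tau|^2+d|\eta|^2+2\re(\tau\bar\eta).
\]
At $S_0$ we have $X^+=(Z,\sigma\Gamma_2)$ and $X^-=(-Z^*,0)$, where $Z=\tau\Gamma_1+\eta\Tr(\Gamma_1)I_d$ and $\E\|Z\|^2=d\,q(\tau,\eta)$. Also $\partial_\zeta X^+=0$ and $\partial_\zeta X^-=2\mi X^-$. Hence
\begin{equation}\label{eq:phase}
\E\|X_\Gamma\|^2=dk|\sigma|^2+2d\,q(\tau,\eta),\qquad\E\|\partial_\zeta X_\Gamma\|^2=4d\,q(\tau,\eta).
\end{equation}
An element $\xi\in\mathcal B$ moves $S_0$ in a direction $(0,\delta)$ with $\|\delta\|^2=1/2$, and
\begin{align*}
\partial_\xi X^+&=(\tau-\sigma)\big(\Gamma_2\delta^*,\ \Gamma_1\delta\big)+\eta\big(\Tr(\Gamma_2\delta^*)I_d,\ \Tr(\Gamma_1)\delta\big),\\
\partial_\xi X^-&=-\bar\tau\big(\delta\Gamma_2^*,\ \Gamma_1^*\delta\big)-\bar\eta\big(\Tr(\delta\Gamma_2^*)I_d,\ \Tr(\Gamma_1^*)\delta\big).
\end{align*}
In each line, both bracketed matrices have mean square norm $2d\|\delta\|^2=d$, and their Hermitian inner product has mean $2\|\delta\|^2=1$. Since $\mathcal B$ has $2dk$ elements,
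\begin{equation}\label{eq:hor}
\sum_{\xi\in\mathcal B}\E\|\partial_\xi X_\Gamma\|^2=2dk\big[q(\tau-\sigma,\eta)+q(\tau,\eta)\big].
\end{equation}
Inserting~\eqref{eq:phase} and~\eqref{eq:hor} in~\eqref{eq:J}, we find that the value of $\E J(X_\Gamma)$ at $b=0$ is
\[
2dk\big[q(\tau-\sigma,\eta)+q(\tau,\eta)-k|\sigma|^2\big]=2dk\Big[2q\Big(\tau-\frac\sigma2,\eta\Big)+\Big(\frac d2-k\Big)|\sigma|^2\Big].
\]
This form on $\CC^3$ is positive definite because $k<d/2$. It depends continuously on $b$, so it stays positive definite for small $b>0$. For such $b$, the two steps verify the hypothesis of Proposition~\ref{prop:transfer}. \qed

\end{document}
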